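# From Max-Weight to Real-Time Scheduling Over Markov Fading Channels: A Poisson Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms approximate a Max-Weight schedule in a wireless network, yet it is unclear how much of their performance can be kept when packets have deadlines. We study this question for a conflict graph with unreliable links, where arrivals, deadlines and success probabilities follow an observed finite Markov chain with unknown transitions. The benchmark is the best causal policy. Tsanikidis and Ghaderi showed that a $\psi$-approximate Max-Weight scheduler yields efficiency ratio $\psi/(1+\psi)$. We give a conversion that achieves, up to any fixed relative error, the rates that any causal policy would obtain if each of its deliveries were replaced by a Poisson($\psi$) number of service opportunities. For fixed accuracy and $\psi$, it uses polynomial time per slot and has polynomial mean deficits. Its ratio is arbitrarily close to $1-e^{-\psi}$ or better for all traffic. On a link with at least $B$ required deliveries per minimum deadline, the factor improves to $\psi-\sqrt{2\psi/B}$, so the conversion becomes lossless as $B$ grows. Unless NP = RP, the Poisson guarantee is the exact worst-case threshold for such polynomial policies, for every $\psi$ and every traffic class generated by stretching a set of arrival patterns. If one-way functions secure against polynomial-size circuits exist, the same limit holds in steady state for policies with polynomial memory and circuit size, even after unlimited precomputation.

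## I. Introduction

Scheduling for long-term throughput in wireless networks is well understood. Max-Weight Scheduling (MWS) attains the whole throughput region [1], and many exact, approximate and distributed algorithms compute its schedule. Control, vehicular and video traffic adds a requirement that these algorithms ignore: a packet that misses its deadline is lost. The scheduler must then judge whether a link needs service now or can wait. This depends on future arrivals, future fading, and its own future decisions.

Optimal real-time policies are mostly known for frame-based models, where the traffic of a frame is revealed at its start [2], [3]. Beyond these models, policies are measured by their *efficiency ratio*, the fraction of the real-time rate region that they support. Largest-Deficit-First has ratio at least $1/(\beta+1)$ for i.i.d. traffic without fading, where $\beta$ is the interference degree [4]. Randomization improves on this and handles Markov traffic [5].

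Tsanikidis and Ghaderi [6] added Markov fading and proved a conversion theorem: any $\psi$-approximation of MWS has efficiency ratio at least $\psi/(1+\psi)$. Even an exact solver is thus guaranteed only half of the region. Their randomized policy attains $n/(2n-1)$ on a graph with $n$ maximal independent sets, but may have to enumerate them. For the related problem of online matching with stochastic rewards, which corresponds to a collocated network, Udwani [7] recently obtained $0.531$ with arbitrary probabilities and vertex weights.

These bounds are proved against a scheduler that knows the future traffic and success probabilities. Such a comparison cannot give more than $1-1/e$ on all inputs, even for large packet batches, because it includes online $b$-matching [8]. The efficiency ratio, however, is defined against *causal* policies.

How much of the loss in the conversion is then necessary for an efficient scheduler? The answer is given by an experiment on a single link. Take any causal policy, and replace each of its deliveries by a Poisson($\psi$) number of service opportunities in the same slot. For $\psi=1$, an isolated packet is still delivered with probability $1-1/e$. If 100 packets share a deadline window, a surplus in one slot repairs a miss in another, and about 96 are delivered. We show that the rates of this experiment can be approached in polynomial time, and that beating them is NP-hard in the worst case.

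We build on several ideas from optimization. Offline, continuous greedy gives $1-e^{-\psi}$ for assignment problems with a $\psi$-approximate oracle [9], and repeated greedy passes appear in [10]. To go past this constant we use the concavity of Poisson rounding for matroid rank functions [11], the Frank–Wolfe method [12], and a smoothed objective similar to that of [13]. Evaluating a multistage gradient method online by nested simulation is due to Cetin, Chen and Goldberg [14] and to Zhang and Jaillet [15]. They obtain additive guarantees for packing and convex programs from a given simulator.

On the negative side, Poisson ratios are known to be tight for offline concave coverage [16], [17]. Our reduction uses the set systems of [17]–[19], together with a graph construction, based on shifting [20], that handles every $\psi$. Hardness of combining low complexity with low delay, without deadlines, was shown in [21].

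### A. Contributions

- **A Poisson Conversion Theorem.** Given a $\psi$-approximate Max-Weight scheduler, our policy PMIX supports the rates of the experiment above, up to any fixed relative error. This holds on every graph and for every observed finite irreducible Markov traffic-fading process, without knowledge of its transitions. Time per slot and mean deficits are polynomial, with a degree that depends on the accuracy.

- **Asymptotically Lossless Conversion.** Suppose the rate vector $\boldsymbol\lambda$ is feasible and link $l$ has deadlines of at least $d_l$. Up to the same error, PMIX gives that link a fraction $\max\{1-e^{-\psi},\,\psi-\sqrt{2\psi/(\lambda_ld_l)}\}$ of $\lambda_l$. With an exact solver and many packets per deadline, PMIX is nearly optimal, however fast or slowly the traffic and fading vary.

- **The Exact Threshold.** For every $\psi$ and every traffic class generated by stretching a set of patterns, we determine the best ratio of a policy with polynomial time and polynomial deficits, assuming NP $\ne$ RP. Under a cryptographic assumption, policies with polynomial memory and circuit size cannot exceed it even in steady state.

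### B. Notations

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\|\mathbf x\|=\sum_i|x_i|$. The $t$-th unit vector is $\mathbf e_t$, and $\Delta_t\Phi(\mathbf n)=\Phi(\mathbf n+\mathbf e_t)-\Phi(\mathbf n)$. $\mathrm{Poi}(\mathbf x)$ is a vector of independent Poisson variables with means $\mathbf x$.

## II. Model and Definitions

We use the model of [6].

*Network and Interference Model.* There are $K$ links and an interference graph $G_I$. In each slot, the transmitting links form an independent set, and each sends one packet. A *$\psi$-scheduler*, $\psi\in(0,1]$, is a possibly randomized algorithm $\mathcal A$ that maps nonnegative link weights to an independent set whose expected weight is at least $\psi$ times the maximum.

*Traffic and Fading Process.* An irreducible Markov chain $z(t)$ on a finite set $\mathcal Z$ is observed at the start of slot $t$. It determines the $a_l(t)\le a_{\max}$ arrivals of each link $l$, their deadlines, and the success probabilities $q_l(t)$. A packet arriving at $t$ with deadline $d'\le d$ must be delivered in its *window* $\{t,\dots,t+d'-1\}$.

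Given the path of $z$, the channel states are independent over time. Their law in slot $t$ is determined by $z(t)$, and link $l$ is ON with probability $q_l(t)$. Links may be correlated. We set $I_l(t)=1$ if link $l$ transmits while ON, and $I_l(t)=0$ otherwise. Let $H$ be the largest mean hitting or return time of the chain.

*Delivery Requirement and Deficit.* Link $l$ must deliver a fraction $p_l$ of its packets. Its deficit starts at zero and evolves as
$$w_l(t+1)=[\,w_l(t)+p_la_l(t)-I_l(t)\,]^+ .$$
Its required rate is $\lambda_l=p_l\bar a_l$, where $\bar a_l$ is its arrival rate. A policy *supports* $\boldsymbol\lambda$ if the mean deficit
$$\bar w=\sup_T\frac1T\sum_{t\le T}\mathbb E\|\mathbf w(t)\|$$
is finite. Deficits have bounded increments, so this forces $\mathbb E w_l(T)=O(\sqrt T)$, and hence
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}I_l(t)\ge\lambda_l. \tag{1}$$

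*Objective.* Let $\Lambda$ be the set of vectors supported by some causal policy, which may know the chain and use all past acknowledgments. A policy has efficiency ratio at least $\gamma$ if it supports $\gamma\Lambda$. It is *efficient with ratio $\gamma$* on a family of networks if two conditions hold:

1. Its running time in slot $t$ is polynomial in $K,a_{\max},d,|\mathcal Z|,\log t$ and the encoding length of the data.
2. For every $\boldsymbol\lambda\in\gamma\Lambda$, $\bar w$ is at most a fixed polynomial in $K,a_{\max},d,|\mathcal Z|,H$ and $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest nonzero rate.

*Poisson Service.* A *pattern* $J$ is a finite multiset of packet windows. Let $\Phi_J(\mathbf n)$ be the largest number of its packets that can be served within their windows when slot $t$ offers $n_t$ service opportunities. Earliest-deadline-first attains this number [23]. Define
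$$\widetilde\Phi_J(\mathbf x)=\mathbb E\,\Phi_J(\mathrm{Poi}(\mathbf x)).$$
Coordinates that are not listed are zero. Let $J_l^T$ be the packets arriving at link $l$ up to slot $T$. The *Poisson rates* of a causal policy $\mu$ are
$$\lambda_l^\psi(\mu)=\liminf_{T\to\infty}\frac1T\,\mathbb E\,\widetilde\Phi_{J_l^T}\big(\psi I^\mu_l(1),\dots,\psi I^\mu_l(T)\big). \tag{2}$$
Let $\Lambda^\psi$ be the set of $\boldsymbol\lambda\ge0$ with $\boldsymbol\lambda\le\boldsymbol\lambda^\psi(\mu)$ for some causal $\mu$.

## III. Scheduling Algorithms and Main Results

### A. PMIX: Randomized Scheduling With Poisson Weights

The conversion in [6] gives each nonempty link the weight $w_lq_l(t)$. PMIX multiplies $w_lq_l(t)$ by the probability that one more opportunity now would increase the link's total deliveries. This probability depends on future decisions. PMIX therefore builds its decisions in layers, and each layer simulates the future of the layers below it.

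Fix $\epsilon\in(0,1/10]$, and set
$$\kappa=\frac1\epsilon,\quad \eta=\epsilon^2,\quad m=\Big\lceil\frac2\eta\ln\frac1\epsilon\Big\rceil,\quad F_0=\Big\lceil\frac d\epsilon\Big\rceil,\quad N=\Big\lceil\frac{2d^2\ln(2K)}{\epsilon^2\psi^2}\Big\rceil .$$
Let $\Theta$ be a random variable with density $\kappa\theta^{\kappa-1}$ on $[0,1]$.

Divide time into blocks of $F_0$ slots, and independently mark one uniformly random slot in each block. A *frame* ends at each mark, and that mark is drawn when the frame starts. Frames are internal to the policy and do not restrict the traffic. At the start of a frame, PMIX freezes the deficits $\mathbf w$ and the empirical transition matrix of $z$. A state with no recorded transition gets a self-loop.

Number the slots of the frame $1,\dots,F$, where $F<2F_0$, and let $J_l$ be the packets arriving at link $l$ during the frame. Each layer $k\in[m]$ proposes an independent set $M^k(t)$ in every slot. Define
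$$s_l^k(t)=q_l(t)\,\mathbb 1(l\in M^k(t)),\qquad \mathbf x^0=0,\qquad \mathbf x^k=(1-\eta)\mathbf x^{k-1}+\eta\,\mathbf s^k .$$
Let $\mathbf x^{k,t}$ be defined like $\mathbf x^k$, but with $\mathbf s^k$ set to zero in slots $t,\dots,F$.

The following procedure advances layers $1,\dots,k$ through slot $t$. STEP$(0)$ does nothing.

> **STEP$(k)$ in slot $t$**
>
> 1. Run STEP$(k-1)$ in slot $t$.
> 2. Perform $N$ independent rollouts. In each, copy the state of layers $1,\dots,k-1$, simulate $z(t+1),\dots,z(F)$, and run STEP$(k-1)$ on the copy in each simulated slot. This gives a sample of $(J_l,\mathbf x_l^{k,t})$ for every $l$. Draw $\Theta$ and $\mathbf n_l\sim\mathrm{Poi}(\Theta\mathbf x_l^{k,t})$, and record $\Delta_t\Phi_{J_l}(\mathbf n_l)\in\{0,1\}$.
> 3. Let $\hat\pi_l$ be the average of the records of link $l$. Let $M^k(t)$ be the output of $\mathcal A$ on the weights $w_lq_l(t)\hat\pi_l$.

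In each real slot, PMIX runs STEP$(m)$. It then selects layer $k$ with probability $\eta(1-\eta)^{m-k}$, and idles with the remaining probability. Every nonempty link in the selected set transmits its earliest-deadline packet. All random draws are fresh.

### B. Converting Classical Schedulers With Vanishing Loss

**Theorem 1.** *For any interference graph, any $\psi$-scheduler, and any traffic-fading process of Section II, PMIX supports every $\boldsymbol\lambda\in(1-7\epsilon)\Lambda^\psi$. It calls $\mathcal A$ at most $m(2NF_0)^{m-1}$ times per slot. For fixed $\epsilon$ and $\psi$, its remaining work per slot and its mean deficit obey polynomial bounds of the form in Section II.*

**Corollary 1.** *Suppose all deadlines of link $l$ are at least $d_l\ge1$. For every $\boldsymbol\lambda\in\Lambda$, PMIX supports the vector with entries*
$$(1-7\epsilon)\,\lambda_l\,\max\Big\{1-e^{-\psi},\ \psi-\sqrt{\tfrac{2\psi}{\lambda_ld_l}}\Big\},$$
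*read as zero when $\lambda_l=0$.*

*Proof.* Let $\mu$ support $\boldsymbol\lambda$. We bound (2). A packet delivered by $\mu$ gets an opportunity in its own slot with probability $1-e^{-\psi}$. With (1), this gives the first term.

For the second term, cut $[T]$ into $\lceil T/d_l\rceil$ intervals of length at most $d_l$. The window of a packet delivered in an interval contains the last or the first slot of that interval. Split the interval's deliveries into two groups accordingly.

Consider a group of the first kind, with $n$ packets listed in order of delivery. The $P_j\sim\mathrm{Poi}(\psi)$ opportunities of the $j$-th delivery can serve any of the first $j$ packets. Greedy service therefore wastes exactly $\max_{0\le j\le n}S_j$ opportunities, where $S_j=\sum_{i\le j}(P_i-1)$. The Kac–Spitzer identity for random walks [24] gives
$$\mathbb E\max_{0\le j\le n}S_j=\sum_{j=1}^n\frac{\mathbb E[S_j]^+}{j}\le\sum_{j=1}^n\frac{\sqrt{\psi j}}{2j}\le\sqrt{\psi n},$$
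where we used $\mathbb E[S_j]^+\le\frac12\mathbb E|S_j-\mathbb ES_j|$. The other kind of group is the same with time reversed.

Let $r_T=\frac1T\mathbb E\sum_{t\le T}I_l^\mu(t)$. By Cauchy–Schwarz and Jensen's inequality, the expected total waste is at most $\sqrt{2\psi\lceil T/d_l\rceil\,Tr_T}$. The function $\psi r-\sqrt{2\psi r/d_l}$ is increasing wherever it is positive, so (1) gives the second term. ∎

**Remark 1.** If MWS is solvable in polynomial time, as in collocated networks or under node-exclusive interference, PMIX is efficient with any ratio below $1-1/e$. Its guarantee tends to $1-7\epsilon$ as the products $\lambda_ld_l$ grow. Greedy maximal scheduling is a $1/\beta$-scheduler, and choosing the best class of a $\chi$-coloring is a $1/\chi$-scheduler. Corollary 1 applies to both.

**Remark 2.** Suppose $z$ consists of independent chains, one per link. Each link can then estimate and simulate its own chain and compute its own $\hat\pi_l$. Links interact only through the calls to $\mathcal A$ and shared random numbers, so a distributed $\mathcal A$ gives a distributed policy. The stability proof is unchanged, since the error of a joint transition is at most the sum of the per-link errors.

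### C. The Exact Threshold for Efficient Scheduling

A *copy* of a pattern is obtained by replacing each slot with the same number of consecutive slots and shifting in time. Let $\mathcal T$ be a nonempty set of nonempty patterns. Traffic is of *type $\mathcal T$* if the packets of every link can almost surely be partitioned into copies of patterns in $\mathcal T$. Copies may overlap in time. Define
$$\rho_\psi(\mathcal T)=\inf\Big\{\frac{\widetilde\Phi_J(\psi\mathbf y)}{\|\mathbf y\|}:\ J\in\mathcal T,\ \mathbf y\ge0\text{ integral},\ \Phi_J(\mathbf y)=\|\mathbf y\|>0\Big\}. \tag{3}$$
This quantity involves only one link.

**Theorem 2.** *Fix $\psi\in(0,1]$ and $\mathcal T$.*

*(a) For every $\gamma<\rho_\psi(\mathcal T)$, PMIX with a suitable $\epsilon$ is efficient with ratio $\gamma$ on any family of networks with a polynomial-time $\psi$-scheduler and traffic of type $\mathcal T$.*

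*(b) For every $\gamma\in(\rho_\psi(\mathcal T),1]$, there is such a family on which no policy is efficient with ratio $\gamma$, unless NP = RP. This holds even if the policy knows the chain, and the traffic and ON/OFF fading are deterministic and periodic.*

Part (b) covers all policies, whether or not they use $\mathcal A$. For $\psi=1$, the hard graphs are complete multipartite with a constant number of parts.

**Corollary 2.** *Suppose packets arrive in batches of at least $B$ with a common window. The threshold of Theorem 2 is then*
$$\rho(\psi,B)=\frac1B\,\mathbb E\min\{B,\mathrm{Poi}(\psi B)\}.$$
*For unrestricted traffic it is $\rho(\psi,1)=1-e^{-\psi}$.*

*Proof.* Here (3) is the infimum of $\frac1n\mathbb E\min\{b,\mathrm{Poi}(\psi n)\}$ over $b\ge B$ and $1\le n\le b$. By concavity in $n$, we may take $n=b$. The result is nondecreasing in $b$, since averages of i.i.d. variables decrease in convex order. ∎

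The hard instances for one batch of size $B$ have $\lambda_ld_l=B$, and $1-\rho(1,B)=B^Be^{-B}/B!\sim(2\pi B)^{-1/2}$. Thus the square-root loss in Corollary 1 has the right order for $\psi=1$, unless NP = RP.

Without deadlines and fading, a slowly converging policy can be optimal with little work per slot [22]. The next theorem rules out this escape here. A *polynomial-size policy* keeps $\mathrm{poly}(K)$ bits of memory. In each slot, circuits of size $\mathrm{poly}(K)$ compute its schedule and update its memory from its observations and fresh random bits. The circuits and the initial memory may depend arbitrarily on the network.

**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\psi$, $\mathcal T$ and $\gamma\in(\rho_\psi(\mathcal T),1]$. There is a sequence of networks with a polynomial-time $\psi$-scheduler, traffic of type $\mathcal T$, and chains that can be simulated in polynomial time, with the following property. Every polynomial-size policy fails to support some vector in $\gamma\Lambda$ on all sufficiently large networks of the sequence.*

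The chains in Theorem 3 may have exponentially many states.

## IV. Analysis Techniques and Proofs

Both directions rest on the concavity of $\widetilde\Phi_J$. It makes the layers of PMIX converge to a global optimum, and it lets us average over links in the hardness proof.

*Poisson Service Is Concave.* Part (b) below follows the argument of [11].

**Lemma 1.** *For every pattern $J$:*

*(a) $\partial_t\widetilde\Phi_J(\mathbf x)=\mathbb E\,\Delta_t\Phi_J(\mathrm{Poi}(\mathbf x))$ lies in $[0,1]$ and is nonincreasing in $\mathbf x$. For $u\ge0$,*
$$\widetilde\Phi_J(\mathbf x+u\mathbf e_t)-\widetilde\Phi_J(\mathbf x)\ge(1-e^{-u})\,\partial_t\widetilde\Phi_J(\mathbf x).$$

*(b) $\widetilde\Phi_J$ is concave.*

*(c) If $X_t\sim\mathrm{Bernoulli}(x_t)$ are independent, then $\mathbb E\,\Phi_J(\mathbf X)\ge\widetilde\Phi_J(\mathbf x)$.*

*Proof.* Regard each opportunity as a separate element. The sets of opportunities that can be matched to distinct packets form a transversal matroid, and $\Phi_J$ is its rank. Its increments therefore lie in $\{0,1\}$ and are nonincreasing. Differentiating the Poisson law gives the formula in (a). The inequality follows by counting only the first added opportunity.

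The Hessian of $\widetilde\Phi_J$ has entries $\mathbb E\,\Delta_s\Delta_t\Phi_J(\mathrm{Poi}(\mathbf x))$. Fix $\mathbf n$ and contract its opportunities in the matroid. Then $\Delta_s\Delta_t\Phi_J(\mathbf n)=-1$ if a new opportunity in slot $s$ and a different new opportunity in slot $t$ are parallel non-loops. Otherwise the entry is zero. This relation between slots is symmetric and transitive. The matrix is thus minus a sum of disjoint all-ones blocks, so it is negative semidefinite. This proves (b).

As a function $\phi$ of one coordinate, $\Phi_J$ satisfies $\phi(n)\le\phi(0)+n(\phi(1)-\phi(0))$. Replacing one Poisson coordinate at a time by a Bernoulli variable proves (c). ∎

*Smoothing.* For large batches, the gradient of $\widetilde\Phi_J$ can change sharply when $\mathbf x$ is scaled slightly. The factor $\Theta$ removes this problem. Let $\bar\Phi_J(\mathbf x)=\mathbb E[\widetilde\Phi_J(\Theta\mathbf x)/\Theta]$.

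**Lemma 2.** *$\bar\Phi_J$ is concave, and $\partial_t\bar\Phi_J(\mathbf x)=\mathbb E\,\Delta_t\Phi_J(\mathrm{Poi}(\Theta\mathbf x))$ is nonnegative and nonincreasing in $\mathbf x$. For $q\in[0,1]$,*
$$(1-\epsilon)\bar\Phi_J\le\widetilde\Phi_J\le\bar\Phi_J, \tag{4}$$
$$\bar\Phi_J(\mathbf x+\eta q\mathbf e_t)-\bar\Phi_J(\mathbf x)\ge\eta(1-\eta)\,q\,\partial_t\bar\Phi_J(\mathbf x), \tag{5}$$
$$\bar\Phi_J(\mathbf x)-\bar\Phi_J((1-\eta)\mathbf x)\le\eta(1-\eta)^{-\kappa}\langle\nabla\bar\Phi_J(\mathbf x),\mathbf x\rangle. \tag{6}$$

*Proof.* The first sentence follows from Lemma 1. Concavity and monotonicity give $\theta\widetilde\Phi_J(\mathbf x)\le\widetilde\Phi_J(\theta\mathbf x)\le\widetilde\Phi_J(\mathbf x)$. Since $\mathbb E[1/\Theta]=1/(1-\epsilon)$, we get (4). Inequality (5) follows from Lemma 1(a), because $1-e^{-u}\ge(1-\eta)u$ for $u\le\eta$.

For (6), put $\phi(u)=\widetilde\Phi_J(u\mathbf x)$ and $g(c)=\bar\Phi_J(c\mathbf x)$. As $\phi'\ge0$, for $0<c\le1$ we have
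$$g'(c)=\int_0^1\kappa\theta^{\kappa-1}\phi'(c\theta)\,d\theta=c^{-\kappa}\int_0^c\kappa u^{\kappa-1}\phi'(u)\,du\le c^{-\kappa}g'(1).$$
Integrate over $c\in[1-\eta,1]$. ∎

*Causal Plans.* A *causal plan* over $F$ slots is an array $y_l(t)=q_l(t)\phi_l(t)$, where $\boldsymbol\phi(t)$ is a function of $z(1),\dots,z(F)$ that depends only on $z(1),\dots,z(t)$ and lies in the convex hull of the independent sets. With $J_l$ the arrivals in these slots, define
$$V_F(z,\mathbf w)=\max_{\mathbf y}\ \mathbb E\Big[\sum_lw_l\,\widetilde\Phi_{J_l}(\psi\mathbf y_l)\ \Big|\ z(1)=z\Big].$$

### A. Analysis of PMIX: Gain Over a Frame

**Proposition 1.** *Consider a frame of length $F$ that starts in state $z$ with frozen deficits $\mathbf w$. If the rollouts use the true transition matrix, then*
$$\mathbb E\sum_{t=1}^F\langle\mathbf w,\mathbf I(t)\rangle\ge(1-5\epsilon)V_F(z,\mathbf w).$$

*Proof.* Write $V=V_F(z,\mathbf w)$ and let $\mathbf y$ attain it. Define the random concave function $f(\mathbf x)=\sum_lw_l\bar\Phi_{J_l}(\mathbf x_l)$.

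*Step 1: a bound on the Max-Weight values.* Call link $l$ *live* at $t$ if some window in $J_l$ contains $t$. Let $W(t)$ be the maximum of $\sum_{l\in M}w_lq_l(t)$ over independent sets $M$ of live links.

For a residue $r$, consider the plan that uses the maximizer when $t\equiv r\pmod d$ and idles otherwise. No window contains two of these slots, and $1-e^{-\psi q}\ge\psi q/2$. Hence $V\ge\frac\psi2\mathbb E\sum_{t\equiv r}W(t)$. Summing over $r$ gives
$$\mathbb E\sum_tW(t)\le2dV/\psi. \tag{7}$$

*Step 2: the gain of one layer.* Fix $k$ and a real slot $t$. Let $\mathcal H$ be everything observed or generated up to the end of STEP$(k-1)$ in that slot.

Layers below $k$ never use layer $k$, higher layers, or the channel outcomes in the frame. Given $\mathcal H$, the true collection $(J_l,\mathbf x_l^{k,t})_l$ therefore has the same law as its sample in each rollout. It is also independent of these rollouts and of $M^k(t)$. By Lemma 2,
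$$\pi_l:=\mathbb E[\hat\pi_l\mid\mathcal H]=\mathbb E[\partial_t\bar\Phi_{J_l}(\mathbf x_l^{k,t})\mid\mathcal H].$$
Both $\pi_l$ and $\hat\pi_l$ vanish unless $l$ is live. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give
$$\mathbb E\big[\max_l|\hat\pi_l-\pi_l|\ \big|\ \mathcal H\big]\le\sqrt{\frac{\ln(2K)}{2N}}\le\frac{\epsilon\psi}{2d}.$$
Since $\mathbf y(t)$ is determined by $\mathcal H$, the guarantee of $\mathcal A$ yields
$$\mathbb E\sum_{l\in M^k(t)}w_lq_l(t)\pi_l\ \ge\ \psi\,\mathbb E\sum_lw_ly_l(t)\pi_l-\frac{\epsilon\psi}{2d}\,\mathbb EW(t).$$

By (5) and the conditional independence above, $\mathbb E[f(\mathbf x^{k,t+1})-f(\mathbf x^{k,t})]$ is at least $\eta(1-\eta)$ times the left side. On the right side, we may evaluate the derivatives at $\mathbf x^k$ instead, because $\mathbf x^{k,t}\le\mathbf x^k$. Summing over $t$ and using (7),
$$\mathbb Ef(\mathbf x^k)-\mathbb Ef((1-\eta)\mathbf x^{k-1})\ge\eta(1-\eta)\Big[\mathbb E\langle\nabla f(\mathbf x^k),\psi\mathbf y\rangle-\epsilon V\Big]. \tag{8}$$

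*Step 3: convergence of the layers.* Put
$$A_k=\mathbb Ef((1-\eta)\mathbf x^k),\qquad A_k'=\mathbb Ef(\mathbf x^k),\qquad D_k=\mathbb E\langle\nabla f(\mathbf x^k),\mathbf x^k\rangle .$$
Concavity and $f(0)=0$ give $0\le D_k\le A'_k\le A_k/(1-\eta)$. Concavity and (4) also give
$$\mathbb E\langle\nabla f(\mathbf x^k),\psi\mathbf y\rangle\ge\mathbb Ef(\psi\mathbf y)-A_k'+D_k\ge V-(A_k'-D_k).$$
By (6), $A_k'-A_k\le\eta(1-\eta)^{-\kappa}D_k$. Subtracting this from (8), we obtain
$$A_k-A_{k-1}\ge\eta(1-\eta)(1-\epsilon)V-\eta(1-\eta)^{-\kappa}A'_k\ge\eta(1-\eta)(1-\epsilon)V-\sigma A_k,$$
where $\sigma=\eta(1-\eta)^{-\kappa-1}\ge\eta$. Since $A_0=0$, iteration gives
$$A_m\ge\big(1-(1+\sigma)^{-m}\big)(1-\eta)^{\kappa+2}(1-\epsilon)V\ge(1-4\epsilon)V.$$
Here we used $(1+\sigma)^{-m}\le e^{-\eta m/2}\le\epsilon$ and $(\kappa+2)\eta\le2\epsilon$.

*Step 4: actual deliveries.* Condition on the path of $z$ and on all proposals. Link $l$ is selected and ON in slot $t$ with probability $x^m_l(t)$, independently over $t$. It serves by earliest deadline, and packets left from earlier frames can only increase its number of deliveries. By Lemma 1(c), it delivers at least $\widetilde\Phi_{J_l}(\mathbf x_l^m)$ packets in expectation. By (4), the expected gain is at least $(1-\epsilon)A'_m\ge(1-5\epsilon)V$. ∎

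### B. Proof of Theorem 1: Conversion Result

**Lemma 3.** *For $\boldsymbol\lambda^\star\in\Lambda^\psi$, $\mathbf w\ge0$, and all $z$ and $T$,*
$$V_T(z,\mathbf w)\ge T\langle\boldsymbol\lambda^\star,\mathbf w\rangle-(H+d)\|\mathbf w\|.$$
*Also, from any state, link $l$ receives at most $T\bar a_l+a_{\max}H$ packets in $T$ slots in expectation.*

*Proof.* Let $\bar V_T=\max_zV_T(z,\mathbf w)$, and let $\boldsymbol\lambda^\star\le\boldsymbol\lambda^\psi(\mu)$. Since $\mu$ is causal, $y_l(t)=\mathbb E[I^\mu_l(t)\mid z(\cdot)]$ is a causal plan. By Lemma 1(b) and Jensen's inequality,
$$\liminf_{n\to\infty}\bar V_{nT}/(nT)\ge\langle\boldsymbol\lambda^\star,\mathbf w\rangle.$$

Cut $nT$ slots into $n$ intervals of length $T$. Given the past, a plan restricted to one interval is again a causal plan. A packet served in a later interval than its arrival uses one of the first $d$ slots of that interval, and each slot contributes at most $\|\mathbf w\|$ in expectation. Thus $\bar V_{nT}\le n(\bar V_T+d\|\mathbf w\|)$, which gives $\bar V_T\ge T\langle\boldsymbol\lambda^\star,\mathbf w\rangle-d\|\mathbf w\|$.

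From state $z$, wait for the state attaining $\bar V_T$ and then follow its optimal plan. This omits at most $H$ final slots of that plan in expectation, proving the first claim.

For the second claim, averaging over the stationary law shows that some state has at most $T\bar a_l$ expected arrivals. At most $a_{\max}H$ packets arrive in expectation before that state is reached. ∎

*Complexity.* The number $c_k$ of calls to $\mathcal A$ in STEP$(k)$ satisfies $c_k\le1+NFc_{k-1}$. Hence $c_m\le m(2NF_0)^{m-1}$. Each call comes with polynomial additional work. A frame uses at most $S=2F_0m(2NF_0)^m$ simulated transitions and draws of $(\mathbf n_l)_l$. For a finite-precision implementation, we generate the latter to within total variation $1/t$ in real slot $t$.

*Learning.* Let $\boldsymbol\lambda=(1-7\epsilon)\boldsymbol\lambda^\star\neq0$ with $\boldsymbol\lambda^\star\in\Lambda^\psi$. Put
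$$C=(a_{\max}+1)H+2d+2F_0+1.$$
Let $T$ be the least multiple of $F_0$ with $\epsilon T\lambda_{\min}\ge C+1$, and let $\xi=1/(ST)$.

Let $\mathcal E_t$ be the event that, by slot $t$, every state has at least $2T/\xi$ recorded transitions, and every empirical row is within $\xi/2$ of the true row in total variation. On $\mathcal E_t$, all rows and all Poisson draws remain $\xi$-accurate for the next $T$ slots.

By Markov's inequality, a given state is visited in any $\lceil2H\rceil$ consecutive steps with conditional probability at least $1/2$. Successive transitions out of a state are i.i.d. Hoeffding's inequality, with a union bound over matrix entries and sample sizes, therefore gives $\Pr(\mathcal E_t^c)\le Qe^{-t/Q}$ for some $Q$ polynomial in $|\mathcal Z|,H,T,1/\xi$. In particular,
$$\sum_tt\Pr(\mathcal E_t^c)\le Q^3. \tag{9}$$

*Gain Over an Epoch.* Divide time into epochs of $T$ slots. Condition on the history at the first slot $t_0$ of an epoch, assume $\mathcal E_{t_0}$, and write $\mathbf w=\mathbf w(t_0)$. The marks after the first block of the epoch have not been drawn yet.

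Take an optimal plan for $V_T(z(t_0),\mathbf w)$, its Poisson opportunities, and a maximum assignment of packets to them, all independent of these marks. Discard the assignments served in the first $F_0+d$ or the last $F_0$ slots. For each remaining packet, its arrival and service lie in one frame inside the epoch with probability at least $1-d/F_0\ge1-\epsilon$. Summing over the frames $i$ inside the epoch, with lengths $F_i$ and initial states $z_i$,
$$\mathbb E\sum_iV_{F_i}(z_i,\mathbf w)\ge(1-\epsilon)V_T(z(t_0),\mathbf w)-(2F_0+d)\|\mathbf w\|.$$

We apply Proposition 1 to each of these frames, with two corrections. First, the frozen deficits differ from $\mathbf w$ by at most $a_{\max}T$ per link. This costs at most $2Ka_{\max}T^2$ in total. Second, a frame can be coupled with one that uses exact draws, so that they agree except with probability $S\xi=1/T$. This costs at most $\|\mathbf w\|+Ka_{\max}T$ in total. With Lemma 3, the expected value of $\sum_t\langle\mathbf w,\mathbf I(t)\rangle$ over the epoch is at least
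$$(1-6\epsilon)T\langle\boldsymbol\lambda^\star,\mathbf w\rangle-(H+2d+2F_0+1)\|\mathbf w\|-3Ka_{\max}T^2 .$$

*Lyapunov Argument.* Over an epoch, $\frac12\sum_lw_l(t)^2$ increases by at most
$$\sum_t\sum_lw_l\big(p_la_l(t)-I_l(t)\big)+Ka_{\max}^2T^2 .$$
Links with $\lambda_l=0$ have zero deficit, so $\langle\boldsymbol\lambda^\star,\mathbf w\rangle\ge\lambda_{\min}\|\mathbf w\|$. By the arrival bound in Lemma 3, the expected drift on $\mathcal E_{t_0}$ is at most
$$-\epsilon T\langle\boldsymbol\lambda^\star,\mathbf w\rangle+C\|\mathbf w\|+4Ka_{\max}^2T^2\le-\|\mathbf w\|+4Ka_{\max}^2T^2 .$$
On $\mathcal E_{t_0}^c$, the last bound holds after adding $(a_{\max}T+1)\|\mathbf w\|\le(a_{\max}T+1)Ka_{\max}t_0$.

Sum over the first $n$ epochs, with first slots $t_j$, and use (9):
$$\frac1n\sum_{j=1}^n\mathbb E\|\mathbf w(t_j)\|\le4Ka_{\max}^2T^2+(a_{\max}T+1)Ka_{\max}Q^3 .$$
Within an epoch, $\|\mathbf w(t)\|$ changes by at most $Ka_{\max}T$. Thus $\bar w$ is polynomially bounded. ∎

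### C. Construction of the Hard Networks

We use two published results.

First, there is $\epsilon_0>0$ for which it is NP-hard to distinguish the following two kinds of 5-regular graphs $\Gamma$ [25]. A *good* graph is 3-colorable. In a *bad* graph, every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic. We take the vertices of $\Gamma$ to lie in $[\nu]$.

An *edge query* $e$ is an $\ell$-tuple of edges, and a *vertex query* $v$ is an $\ell$-tuple of vertices. They are *incident* if they are incident in each coordinate. A *label* $c$ of $e$ gives distinct colors to the two ends of each of its edges, so there are $6^\ell$ labels. Its restriction to $v$ is $c|_v\in[3]^\ell$.

Second, the parallel repetition theorem [26] implies the following. For every $\delta'>0$ and all sufficiently large $\ell$, if $\Gamma$ is bad, then any maps $f$ and $f'$ satisfy
$$\Pr\big[f(e)|_v=f'(v)\big]\le\delta' \tag{10}$$
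for a uniformly random incident pair $(e,v)$. By averaging, this also holds for randomized maps.

If $\Gamma$ is good, fix a proper coloring. For an $\ell$-tuple $\tau$ of permutations of the colors, let $c^\tau(e)$ be the label obtained by permuting the coloring separately in each coordinate. For each $e$, the map $\tau\mapsto c^\tau(e)$ is a bijection onto the labels. Also, $c^\tau(e)|_v$ depends only on $\tau$ and $v$.

The first gadget will determine the fading. It adapts [17]–[19].

**Lemma 4.** *Fix $\delta\in(0,1)$ and an integer $P\ge1$. For all large $\ell$, with $R=6^\ell$, one can construct from $\Gamma$ in polynomial time a set $U$, an integer $k$, and a list of $Rk$ subsets of $U$ such that:*

*(a) If $\Gamma$ is good, the list splits into $R$ partitions of $U$.*

*(b) Suppose $\Gamma$ is bad. Choose any $r$ listed sets, with repetitions allowed, and let $Y$ count those containing a uniformly random point of $U$. Then*
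$$\mathbb E\phi(Y)\le\mathbb E\phi\big(\mathrm{Poi}((1+\delta)r/k)\big)+\delta$$
*for every concave nondecreasing $\phi:\mathbb Z_+\to[0,P]$ that is constant from $P$ on.*

*Proof.* Choose $h\ge2$ such that $\theta=-\ln(1-1/h)$ satisfies $h\theta\le1+\delta$. A *star* is a tuple $(v,e^1,\dots,e^h)$ in which every $e^j$ is incident to $v$. A point of $U$ is a star together with a function $\varphi:[3]^\ell\to[h]$. The listed set $(j,e,c)$ consists of the points with $e^j=e$ and $\varphi(c|_v)=j$. Thus $k=h|E(\Gamma)|^\ell$.

For a good $\Gamma$ and each $\tau$, the sets $(j,e,c^\tau(e))$ partition $U$. This proves (a).

Let $\Gamma$ be bad. In a uniform star, each $(e^j,v)$ is a uniform incident pair, and the $e^j$ are independent given $v$. Let $Z$ be the number of chosen sets $(j,e,c)$ with $e=e^j$. Then $\mathbb EZ=hr/k$. Choose $Z_0$ with $P\Pr(\mathrm{Poi}(\theta Z_0)<P)\le\delta/2$. There are three kinds of stars.

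1. If $Z>Z_0$, then $\phi(Y)\le\phi(P)\le\mathbb E[\phi(\mathrm{Poi}(\theta Z))\mid Z]+\delta/2$.

2. Suppose $Z\le Z_0$ and two of these $Z$ sets, with indices $j\ne j'$, have the same restriction $c|_v$. For fixed $j,j'$, let $f(e)$ be the label of a random chosen set $(j,e,\cdot)$. To define $f'(v)$, draw $e'$ incident to $v$ and restrict the label of a random chosen set $(j',e',\cdot)$. Use arbitrary values when no such set exists. On a star of this kind, the two values agree with probability at least $Z_0^{-2}$. By (10), such stars have probability at most $h^2Z_0^2\delta'$. This is at most $\delta/(2P)$ for large $\ell$.

3. In every other star, $Y=\sum_\alpha r_\alpha X_\alpha$, where $\alpha$ ranges over the restrictions that occur, the $X_\alpha$ are independent Bernoulli$(1/h)$ variables, and $\sum_\alpha r_\alpha=Z$. Each $X_\alpha$ is stochastically dominated by $\mathrm{Poi}(\theta)$. For i.i.d. $P_i\sim\mathrm{Poi}(\theta)$ and an integer $u\ge0$, concavity gives $\phi(u+\sum_{i\le n}P_i)\ge\frac1n\sum_{i\le n}\phi(u+nP_i)$. Hence replacing $r_\alpha X_\alpha$ by $\mathrm{Poi}(\theta r_\alpha)$ cannot decrease the expectation. Given the star, $\mathbb E\phi(Y)\le\mathbb E\phi(\mathrm{Poi}(\theta Z))$.

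Finally, $u\mapsto\mathbb E\phi(\mathrm{Poi}(u))$ is concave and nondecreasing. Averaging over stars proves (b). ∎

The second gadget will determine the interference. It admits a $\psi$-scheduler for all weights, while hiding independent sets that are larger by a factor close to $1/\psi$.

**Lemma 5.** *Fix a rational $\psi\in(0,1]$ and $\delta>0$. For some arbitrarily large powers $R$ of $6$, one can construct in polynomial time graphs $X_\nu$ that have a polynomial-time $\psi$-scheduler, and nonempty vertex sets $V_\Gamma\subseteq V(X_\nu)$, such that:*

*(a) If $\Gamma$ is good, $V_\Gamma$ splits into $R$ independent sets.*

*(b) If $\Gamma$ is bad, every independent subset of $V_\Gamma$ has size at most $(\psi+\delta)|V_\Gamma|/R$.*

*Proof.* For $\psi=1$, take a clique on $R$ vertices. Otherwise write $\psi=b/(b+g)$ with positive integers $b,g$. Choose an integer $L\ge2g/\delta$, take $\ell$ large enough for (10) with $\delta'=\delta/(2L^2)$, and put $R=6^{\ell L}$.

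*The graph.* A *configuration* $\omega=((e_1,v_1),\dots,(e_L,v_L))$ consists of $L$ incident query pairs of the complete graph on $[\nu]$. A *labeling* $c=(c_1,\dots,c_L)$ labels each $e_i$.

At *position* $j\in[L]$, the *view* of $\omega$ consists of the $e_i$ with $j<i+b$ and the $v_i$ with $j>i$. The *answer* of $c$ at position $j$ consists of $c_i$ when $e_i$ is in the view, and $c_i|_{v_i}$ otherwise.

The vertices of $X_\nu$ are all triples $(j,\omega,c)$. Two vertices are adjacent in either of two cases:

- (E1) They have the same position and view, but different answers.
- (E2) They have the same configuration, positions at distance at most $g$, and different labelings.

Let $\Omega$ be the set of configurations that use only edges of $\Gamma$. Let $V_\Gamma$ be the vertices with $\omega\in\Omega$, so that $|V_\Gamma|=L|\Omega|R$.

*Good case.* For each $(\tau_1,\dots,\tau_L)$, the vertices of $V_\Gamma$ with $c_i=c^{\tau_i}(e_i)$ for all $i$ are independent. These $R$ sets partition $V_\Gamma$.

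*Bad case.* Let $D\subseteq V_\Gamma$ be independent. By (E1), it defines at most one answer for each position and view. By (E2), it has at most one vertex for each $(j,\omega)$.

Draw $\omega$ uniformly from $\Omega$. Split the positions that $D$ uses at $\omega$ into runs, starting a new run whenever consecutive used positions differ by more than $g$. By (E2), all vertices in a run have the same labeling.

If a run contains $j$ and $j'\ge j+b$, their answers agree on $v_j$. But position $j$ sees $e_j$ and not $v_j$, while position $j'$ sees $v_j$ and not $e_j$. Conditioning on the other query pairs and applying (10), this event has probability at most $\delta'$ for each pair $j,j'$.

Hence, except with probability $L^2\delta'$, every run spans at most $b$ positions. Each run is followed by $g$ unused positions in $[L+g]$, so at most $\psi(L+g)$ positions are then used. Therefore
$$|D|/|\Omega|\le\psi(L+g)+L^3\delta'\le(\psi+\delta)L.$$

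*The scheduler.* Keep $b$ consecutive positions, drop the next $g$, and repeat periodically. Each vertex is kept under $b$ of the $b+g$ shifts of this rule, and no edge joins two different kept intervals. It therefore suffices to solve the Max-Weight problem exactly on an interval of at most $b$ positions, and then take the best shift.

Let the interval start at $s$. An independent set is obtained by fixing an answer for each position and view, and then choosing, separately for each $\omega$, vertices that match these answers and have no edge of type (E2). The second choice is a problem of constant size.

Let $\Pi_j(\omega)$ be the view at $j$ with all $v_i$, $i\ge s$, erased. Every position in the interval sees $e_i$ for $i\ge s$ and $v_i$ for $i<s$. The other visible $e_i$ only disappear as $j$ increases. Thus $\Pi_j(\omega)$ determines $\Pi_{j+1}(\omega)$, and the pairs $(j,\Pi_j)$ form a forest of depth at most $b$, rooted at the last position.

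Each node of this forest corresponds to at most $2^{\ell L}$ views, so it holds a constant number of answers. The contribution of $\omega$ depends only on the answers along one leaf-to-root path. Enumerate the answers at a root and recurse independently on its subtrees. The depth is constant, so this takes polynomial time. ∎

**Proposition 2.** *Fix a pattern $J$ on slots $[n]$, an integral $\mathbf y\ge0$ with $\Phi_J(\mathbf y)=\|\mathbf y\|>0$, a rational $\psi\in(0,1]$, and $\zeta>0$. There are polynomial-time constructible graphs $G_\nu$ with a polynomial-time $\psi$-scheduler, and a polynomial-time map from $\Gamma$ to a period of traffic and ON/OFF fading on $G_\nu$. In the period, each link of a nonempty set of active links receives one copy of $J$, and:*

*(a) If $\Gamma$ is good, some schedule delivers $\|\mathbf y\|$ packets on every active link.*

*(b) If $\Gamma$ is bad, every schedule delivers at most $\widetilde\Phi_J(\psi\mathbf y)+\zeta$ packets per active link on average.*

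*Proof.* Apply Lemmas 4 and 5 with the same $R$, with $P=|J|$, and with $\delta<1$ such that $(3\|\mathbf y\|+n)\delta\le\zeta$. Identify $U$ with a subset of a polynomial-size set $\bar U$ that depends only on $\nu$.

The links are the pairs $(x,\mathbf u)\in V(X_\nu)\times\bar U^n$. Two links interfere exactly when their first coordinates are adjacent. Summing weights over $\mathbf u$ turns the $\psi$-scheduler of $X_\nu$ into one for $G_\nu$. The active links are $V_\Gamma\times U^n$.

The period has $n$ phases. In phase $s$, each listed set $A$ gets $y_s$ slots, during which an active link $(x,\mathbf u)$ is ON exactly when $u_s\in A$. Pad the phases with all-OFF slots to a common length that depends only on $\nu$. Each active link receives the copy of $J$ in which slot $s$ is replaced by phase $s$.

If $\Gamma$ is good, pair the $R$ partitions of Lemma 4 with the $R$ independent sets of Lemma 5. In the slots of each partition, schedule the links over its independent set. Every active link gets exactly $y_s$ opportunities in phase $s$, which proves (a).

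If $\Gamma$ is bad, let $r_s(x)$ count the non-padding slots of phase $s$ in which some link $(x,\cdot)$ transmits. There are $y_sRk$ such slots in the phase. By Lemma 5, the average of $r_s(x)$ over $V_\Gamma$ is at most $(\psi+\delta)y_sk$.

Fix $x$ and draw $\mathbf u$ uniformly from $U^n$. Let $Y_s$ count those of the $r_s(x)$ slots in which $(x,\mathbf u)$ is ON. The $Y_s$ are independent, and the link delivers at most $\Phi_J(\mathbf Y)$ packets. Applying Lemma 4 to one coordinate at a time gives
$$\mathbb E\,\Phi_J(\mathbf Y)\le\widetilde\Phi_J\big((1+\delta)\mathbf r(x)/k\big)+n\delta .$$
Now average over $x$. By Lemma 1(b) and then Lemma 1(a), the result is at most
$$\widetilde\Phi_J\big((1+\delta)(\psi+\delta)\mathbf y\big)+n\delta\le\widetilde\Phi_J(\psi\mathbf y)+(3\|\mathbf y\|+n)\delta. \qquad ∎$$

### D. Proofs of Theorems 2 and 3: The Threshold

*Proof of Theorem 2(a).* Let $\mu$ support $\boldsymbol\lambda$. For a copy of $J\in\mathcal T$ on a link, let $y_s$ count its packets that $\mu$ delivers by time $T$ in the slots replacing $s$. Then $\Phi_J(\mathbf y)=\|\mathbf y\|$. The Poisson opportunities of these deliveries can serve $\widetilde\Phi_J(\psi\mathbf y)\ge\rho_\psi(\mathcal T)\|\mathbf y\|$ packets of the copy in expectation.

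Summing over copies and using (1) gives $\rho_\psi(\mathcal T)\Lambda\subseteq\Lambda^\psi$. Now apply Theorem 1. ∎

For the two negative results, fix $\gamma\in(\rho_\psi(\mathcal T),1]$. By (3) and continuity, we can choose $J\in\mathcal T$ and $\mathbf y$ as in (3), rationals $\psi'\in[\psi,1]$ and $\gamma'\le\gamma$, and $\zeta>0$ such that
$$\vartheta:=\widetilde\Phi_J(\psi'\mathbf y)+\zeta\le\gamma'\|\mathbf y\|-\zeta .$$
Use Proposition 2 with $\psi'$, noting that a $\psi'$-scheduler is a $\psi$-scheduler. Require the delivery ratio $p_l=\gamma'\|\mathbf y\|/|J|$ on every link.

Below, the state $z(t)$ includes a label such as the slot index. If $z(t)$ must consist only of traffic and fading, as in [6], this label can be written in the ON/OFF states of additional links without traffic.

*Proof of Theorem 2(b).* Repeat the period of $\Gamma$ forever. Then $K$, $d$, $|\mathcal Z|$, $H$ and $1/\lambda_{\min}$ are polynomial in $\nu$.

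If $\Gamma$ is good, repeating the schedule of Proposition 2(a) supports delivery ratio $\|\mathbf y\|/|J|$. Our requirement therefore lies in $\gamma\Lambda$, and an efficient policy has $\bar w\le Q'(\nu)$ for a fixed polynomial $Q'$.

If $\Gamma$ is bad, the total deficit after $j$ periods is at least $j\zeta$ under every policy. It can fall by at most $K|J|$ within a period. After polynomially many slots, its time average exceeds $3Q'(\nu)$ with certainty.

Simulate the policy for that many slots, and accept if the time average is at most $3Q'(\nu)$. A bad graph is never accepted. By Markov's inequality, a good graph is accepted with probability at least $2/3$. Hence NP = RP. ∎

*Proof of Theorem 3.* The assumption gives a polynomial-time generator $\mathsf G:\{0,1\}^r\to\{0,1\}^{2r}$ whose output polynomial-size circuits distinguish from uniform only with negligible advantage [27]. Membership in its range is in NP. Each string $\mathsf s\in\{0,1\}^{2r}$ can therefore be mapped in polynomial time to a graph $\Gamma_{\mathsf s}$ on at most $\nu=\mathrm{poly}(r)$ vertices, which is good if $\mathsf s$ is in the range and bad otherwise.

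On $G_\nu$, start each period with a fresh random output $\mathsf s$ of $\mathsf G$, and play the period of $\Gamma_{\mathsf s}$. The state consists of $\mathsf s$ and the slot index. This chain is irreducible and can be simulated in polynomial time. A causal policy with unlimited computation reads $\mathsf s$ and uses the schedule of Proposition 2(a). So our requirement again lies in $\gamma\Lambda$.

Suppose a polynomial-size policy supports it. Let $D$ be the number of deliveries in a period, and let $K'\ge1$ be the number of active links. By (1), some period has $\mathbb E[D-\vartheta K']\ge\zeta/2$. Its string is independent of the policy's memory at its start, and the buffers are then empty. We can therefore fix a memory content for which the same inequality holds. Since $D\le K|J|$,
$$\Pr(D>\vartheta K')\ge\frac{\zeta}{2K|J|}.$$

Consider the polynomial-size randomized circuit that, on input $\mathsf s$, simulates one period from this memory. It accepts if all schedules are valid and $D>\vartheta K'$. It accepts an output of $\mathsf G$ with inverse-polynomial probability. By Proposition 2(b), it never accepts a string outside the range, so it accepts a uniform string with probability at most $2^{-r}$. This is impossible for all large $r$. ∎

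## V. Numerical Examples

The table evaluates the threshold $\rho(\psi,B)$ of Corollary 2. Its entries come from the formula; we report no simulations.

| Scheduler | Conversion of [6] | $B=1$ | $B=2$ | $B=4$ | $B\to\infty$ |
|---|---|---|---|---|---|
| $\psi=1$ | 0.500 | 0.632 | 0.729 | 0.805 | 1 |
| $\psi=1/2$ | 0.333 | 0.393 | 0.448 | 0.481 | 0.5 |

For $\psi=1$, the threshold is $0.901$ at $B=16$ and $0.960$ at $B=100$.

## VI. Conclusion

We studied how much of a classical scheduler's guarantee can be kept under deadlines and Markov fading, relative to the best causal policy. Assuming NP $\ne$ RP, the worst-case answer for efficient policies is a Poisson service ratio of a single link. The loss vanishes as the number of packets per deadline grows.

Two questions remain open. The running time of PMIX is a polynomial of degree $O(\epsilon^{-2}\log(1/\epsilon))$, so a practical policy would need a much better dependence on $\epsilon$. Also, our hard networks use long deadlines and fading that is correlated across links. Particular graph families or fading models may allow higher ratios.
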